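# Exact Cramér–Rao Bounds for Polynomial Signal Estimation from Quantized Sensors with Slow Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of quantized observations in correlated noise is a high-dimensional Gaussian integral, and its Fisher information is usually approximated, bounded or simulated. We determine it asymptotically for a polynomial signal in AR(1) drift and white noise as the Markov parameter $\rho$ tends to one. The result covers every finite quantizer and every white noise level. When drift dominates the estimation error, the quantized sensor is as informative as a noiseless analog sensor that is blind farther than $\sigma\sqrt{2\ln(1/(1-\rho))}$ from the thresholds, and the resulting bound is attainable. Depending on the noise level, a centered one-bit sensor retains $2/\pi$ of the information, all of it, or $0.9606$ of it, with explicit transitions. When white noise is negligible, the best $K$-level quantizer loses a fraction of order $K^{-4}$, against $K^{-2}$ in independent noise. This gives the asymptotically optimal thresholds and bit allocation for a network of such sensors. For $\rho=1$, every finite quantizer retains $\pi/4$ of the information about an incipient linear trend.

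## I. Introduction

### A. Drift and quantization

A drifting sensor observes a signal $x_n$ through

$$z_n=x_n+d_n+w_n,\qquad d_{n+1}=\rho d_n+\delta_n,\qquad n=1,\dots,N, \tag{1}$$

where $w_n\sim\mathcal N(0,\sigma^2)$ and $\delta_n\sim\mathcal N(0,\gamma\sigma^2)$ are independent white sequences. Kar, Varshney and Palaniswami [1] derived the Cramér–Rao bound (CRB) for a polynomial $x_n=\sum_{p=0}^P\beta_pn^p$. For $\rho<1$, the Fisher information matrix (FIM) of the scaled coefficients $b_p=N^p\beta_p$ is to first order $N\xi_0\mathbf H$, where

$$\xi_0=\frac{1}{\sigma^2+\gamma\sigma^2/(1-\rho)^2},\qquad \mathbf H_{k,l}=\int_0^1t^{k+l}\,dt .$$

A sensor with limited bandwidth transmits only a quantized version of $z_n$. For this case [1] proposes a "Modified-CRB", which treats quantization error as additional white noise. It is a performance predictor and is not the CRB of the transmitted data. The optimal assignment of bits to drifting sensors is left open there.

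### B. Inference from quantized drifting sensors

We compute the true bound for slow drift. The Hilbert matrix $\mathbf H$ is replaced by

$$[\mathbf H_\eta]_{k,l}=\int_0^1t^{k+l}\,\eta(x(t))\,dt, \tag{2}$$

where $x(t)=\sum_pb_pt^p$ and $\eta$ is an explicit efficiency function.

The mechanism is as follows. Occasional large values of $w_n$ carry the reading across a threshold, and their frequency reveals the slowly moving value $x_n+d_n$. This works up to a sharp distance from the threshold. Beyond that distance, the sink learns only when and where each excursion begins and ends. The lost information is the conditional variance of the area under these excursions.

### C. Related work

For independent noise, the quantized FIM and the one-bit factor $2/\pi$ are classical, as is the use of dither [2]–[4]. Clipped autoregressions were studied by Kedem [5]. For correlated noise, one usually resorts to moment lower bounds on the FIM [6] or to misspecified bounds [7]. Shi et al. [8] note the absence of a general closed form for systems with memory, and design quantizers by simulation. Reduced one-bit losses in Bayesian tracking were found in [9]. Encoders with memory can attain the unquantized bound [10], whereas our quantizers are fixed and memoryless.

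High-resolution information losses of order $K^{-2}$ are derived in [11] for independent data and in [12] for detection with a fixed correlated process. We use the same companding argument, with a different loss per cell.

The information carried by the sign of Brownian motion, and by level crossings of a diffusion, was described by Azéma [13] and Sezer [14]. Azéma's formula for the conditional mean of the Brownian endpoint underlies our constant $\pi/4$. Estimation from crossings and from partially hidden diffusions is treated in [15] and [16]. We use the standard excursion theory of [17]. To our knowledge, the limit (2), its dependence on the white noise, and the fourth-power design law are new.

Section II states the assumptions. Section III treats one sensor, and Section IV treats networks. Proofs are in the appendices.

## II. Problem Formulation

The following assumptions hold except in Section III-D, where $\rho=1$.

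*1) Known, stationary noise:* The noise parameters are known and the drift is stationary. We measure amplitudes in units of its standard deviation, so that $\gamma\sigma^2=1-\rho^2$.

*2) Fixed quantizer:* There are $K\ge2$ cells, with thresholds $\Lambda=\{\lambda_1<\dots<\lambda_{K-1}\}$. The sink receives the sequence $Y$ of cell indices of $z_1,\dots,z_N$.

*3) Bounded signal:* We have $x_n=x(n/N)$, with $\mathbf b=(b_0,\dots,b_P)'$ fixed.

*4) Slow drift:* With $h=-\ln\rho$ and $T=Nh$, we let $h\to0$ and $T\to\infty$ at arbitrary rates. The noise level $\sigma$ may vary with $N$. We suppose that

$$a=\lim\sigma\sqrt{2\ln(1/h)},\qquad c=\lim\frac{\sigma^2h}{2}=\lim\frac{(1-\rho)^2}{\gamma}$$

exist in $[0,\infty]$, which always holds along a subsequence.

Write $\phi,\Phi$ for the standard normal density and distribution function, and $\Phi(I)=\int_I\phi$. We can realize the noise as $d_n=X_{nh}$ and $w_n=\sigma\zeta_n$. Here $X$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-s|}$ and generator $\partial_y^2-y\partial_y$, and the $\zeta_n$ are independent standard normal variables.

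For a direction $\mathbf u$, put $g(t)=\sum_pu_pt^p$ and $f(t)=g(t/T)$. The continuous record $(x(t/T)+X_t)_{0\le t\le T}$ has score

$$S=\tfrac12\int_0^T(f-f'')X_t\,dt+\tfrac12(f+f')(T)X_T+\tfrac12(f-f')(0)X_0, \tag{3}$$

as one checks from $\operatorname{Cov}(S,X_t)=f(t)$. Define

$$e(U\mid\mathcal F)=\mathbb E\big(U-\mathbb E[U\mid\mathcal F]\big)^2 .$$

Since $Y$ is a function of this record and of $\zeta$, its score is $\mathbb E[S\mid Y]$. Its FIM $\mathbf J$ therefore satisfies

$$\mathbf u'\mathbf J\mathbf u=\operatorname{Var}S-e(S\mid Y). \tag{4}$$

## III. Main Result: Single Sensor Case

### A. Information lost in a blind interval

Let $I\ne\mathbb R$ be an open interval. An excursion in $I$ is a maximal piece $\omega$ of the path of $X$ that stays in $I$. It has a duration $\ell$, two end values in $\partial I$, and an area $A=\int_0^\ell\omega$.

Let $n_I$ be the intensity measure of these excursions per unit time. Let $\bar A$ be the mean of $A$ under $n_I$, given the duration and the end values. Define

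$$\mathcal L(I)=\tfrac12\int(A-\bar A)^2\,dn_I . \tag{5}$$

For $i\in\partial I$, let $f_i(\cdot\mid y)$ be the subprobability density of the time at which $X$, started at $y$, leaves $I$ through $i$. Put $q_{ij}(\ell,y)=\phi(y)(f_i*f_j)(\ell\mid y)$.

**Lemma 1.** *(a) With the second term omitted when $I$ is a half-line,*

$$\mathcal L(I)=\Phi(I)-\frac{|I|^2}{\int_I\phi^{-1}}-\frac12\sum_{i,j\in\partial I}\int_0^\infty\frac{\big(\int_Iy\,q_{ij}(\ell,y)\,dy\big)^2}{\int_Iq_{ij}(\ell,y)\,dy}\,\ell\,d\ell . \tag{6}$$

*(b) We have $0<\mathcal L(I)\le\Phi(I)\min(1,|I|^4)$, and $\mathcal L$ is lower semicontinuous in the finite endpoints of $I$.*

*(c) As $\Delta\to0$, locally uniformly in $y$, $\mathcal L((y,y+\Delta))\sim\kappa\,\phi(y)\Delta^5$, where*

$$\kappa=\frac1{720}-\frac1{8\pi^4}\int_0^\infty\frac{\big(\sum_{n\ge1}e^{-n^2t}\big)^2}{\sum_{n\ge1}n^2e^{-n^2t}}\,dt\approx4.05\times10^{-4}.$$

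*Proof:* See Appendix A. Decimal values throughout are numerical evaluations of exact expressions.

### B. Cramér–Rao bounds for $\rho<1$

Call $V_a=\{y:\operatorname{dist}(y,\Lambda)\le a\}$ the *visible set*. The components of its complement are the *blind intervals*. For $a=0$ they are the quantizer cells, and for $a=\infty$ there are none.

**Proposition 1.** *Under Assumptions 1–4, $\mathbf J/(N\xi_0)\to\mathbf H_\eta$, where*

$$\eta(x)=\begin{cases}1-\sum_{I\text{ blind}}\mathcal L(I-x),&c=0,\\[4pt]\dfrac{1+c}{1+\pi c/2},&0<c\le\infty,\end{cases} \tag{7}$$

*and the value at $c=\infty$ is $2/\pi$. The unquantized FIM has the same limit with $\eta\equiv1$. We always have $\eta>0$, so that*

$$\operatorname{CRB}(\beta_p)\sim\frac{[\mathbf H_\eta^{-1}]_{p,p}}{\xi_0N^{2p+1}} .$$

*If $c=0$, the quantized model is locally asymptotically normal. If also $\mathbf b$ is interior to a known compact convex set, there are estimators with*

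$$\sqrt{N\xi_0}\,(\hat{\mathbf b}-\mathbf b)\Rightarrow\mathcal N(0,\mathbf H_\eta^{-1}).$$

*Proof:* See Appendices B and C.

*Remark 1.1: When quantization is free:* There is no asymptotic loss exactly when $c=0$ and $a=\infty$, that is, when

$$(1-\rho)^2\ll\gamma\ll(1-\rho)\ln\frac1{1-\rho}.$$

A single fixed threshold then suffices, wherever it is placed. This includes every fixed ratio of white noise variance to drift variance.

*Remark 1.2: The Modified-CRB:* For a fixed step $\Delta$, adding $\Delta^2/12$ to the white noise variance changes $\xi_0$ by a factor that tends to one. That rule is therefore correct to first order precisely in the regime of Remark 1.1. Elsewhere it misses the loss in (7).

### C. The one-bit sensor

**Proposition 2.** *Suppose $K=2$, $a=0$, and the signal is constant and equal to the threshold. Then*

$$\eta=\frac8{\pi^2}\int_0^1\frac{1+k}{k^{5/2}}\big(\mathsf K(k)-\mathsf E(k)\big)^2dk\approx0.9606,$$

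*where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals of modulus $k$.*

*Proof:* See Appendix D.

Together with (7), this gives all slow-drift limits for a centered one-bit sensor. In the table, $\epsilon=1-\rho$.

| Drift strength | Fraction of information retained |
|---|---|
| $\gamma\ll\epsilon^2$ | $2/\pi$ |
| $\gamma\sim\epsilon^2/c$ | $(1+c)/(1+\pi c/2)$ |
| $\epsilon^2\ll\gamma\ll\epsilon\ln(1/\epsilon)$ | $1$ |
| $\gamma\sim4\epsilon\ln(1/\epsilon)/a^2$ | $1-2\mathcal L((a,\infty))$ |
| $\gamma\gg\epsilon\ln(1/\epsilon)$ | $0.9606$ |

*Remark 2.1: Counting is inefficient:* In the last regime, the arcsine law gives the fraction of ones an efficiency of $2/(\pi\ln2)\approx0.918$. Efficient use of the crossing times removes about half of the remaining loss.

### D. Cramér–Rao bounds for $\rho=1$

Now fix $\sigma$, $\gamma$ and the quantizer. Suppose the sensor was calibrated at time $1-\tau$, so that $d_{1-\tau}=0$ for a fixed integer $\tau\ge1$. A fixed nonconstant polynomial eventually saturates the quantizer. We therefore consider trends of the same size as the drift,

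$$\beta_p=b_p\sqrt{\gamma\sigma^2}\,N^{1/2-p},\qquad1\le p\le P,$$

with $\beta_0$ fixed. Let $W$ be standard Brownian motion, and let $\Theta$ have the arcsine law on $(0,1)$.

**Proposition 3.** *As $N\to\infty$, the FIM of $(b_1,\dots,b_P)$ converges to that of the observation*

$$\Big\{\operatorname{sgn}\Big(W_t+\sum_{p\ge1}b_pt^p\Big):0\le t\le1\Big\},$$

*for every finite quantizer. At $b_1=\dots=b_P=0$, its quadratic form in the direction $\mathbf u$ is, with $f(t)=\sum_{p\ge1}pu_pt^{p-1}$,*

$$\begin{aligned}\Gamma(f)={}&\iint_{s,\ell>0,\ s+\ell<1}\frac{\big(\mathbb E[(1-2\Theta)f(s+\ell\Theta)]\big)^2}{\sqrt{s\ell}}\,ds\,d\ell\\&+2\int_0^1\sqrt{\frac{1-s}{s}}\,\big(\mathbb E[(1-\Theta)f(s+(1-s)\Theta)]\big)^2ds .\end{aligned} \tag{8}$$

*This form is positive definite. At that point, treating $\beta_0$ as unknown does not change the asymptotic CRBs of $\beta_1,\dots,\beta_P$.*

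*Proof:* See Appendix E.

*Remark 3.1: The $\pi/4$ law:* Since $\Gamma(1)=\pi/4$, a linear signal has, at zero slope,

$$\operatorname{CRB}(\beta_1)\sim\frac4\pi\,\frac{\gamma\sigma^2}{N}.$$

The unquantized bound is $\gamma\sigma^2/N$. Extra bits within a fixed range do not help.

*Remark 3.2: Quadratic signals:* For $P=2$, the matrix of (8) has entries $\Gamma_{11}=\pi/4$, $\Gamma_{12}=7\pi/32$ and $\Gamma_{22}=33\pi/128$. The bounds $4\gamma\sigma^2/N$ and $3\gamma\sigma^2/N^3$ of [1] become $264\gamma\sigma^2/(17\pi N)$ and $256\gamma\sigma^2/(17\pi N^3)$. The limit experiment is not Gaussian, and we do not claim that one sensor attains these bounds.

## IV. Multiple Sensors and Bit Allocation

Consider $M$ independent sensors with stationary drifts of fixed standard deviations $s_m$. Suppose each has $a=c=0$, and that the shares $\xi_{0,m}/\sum_j\xi_{0,j}$, in common units, converge to $\pi_m>0$. The FIMs add, so the normalized limit is $\mathbf H_{\rm net}=\sum_m\pi_m\mathbf H_{\eta_m}$.

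For a nonzero positive semidefinite weight matrix $\mathbf Q$, the relative cost of quantization is

$$\mathcal R=\frac{\operatorname{tr}(\mathbf Q\mathbf H_{\rm net}^{-1})}{\operatorname{tr}(\mathbf Q\mathbf H^{-1})}-1 .$$

With $\mathbf v(t)=(1,t,\dots,t^P)'$, the function

$$\varpi(t)=\frac{\mathbf v(t)'\mathbf H^{-1}\mathbf Q\mathbf H^{-1}\mathbf v(t)}{\operatorname{tr}(\mathbf Q\mathbf H^{-1})}$$

is a probability density on $[0,1]$. Let $\mu_m$ be the law of $x(t)/s_m$ under this density.

**Proposition 4.** *(a) Let $a=c=0$, let $\mu$ be a compactly supported probability measure, and put $\nu=\mu*\phi$. As $K\to\infty$,*

$$\inf_\Lambda\int(1-\eta)\,d\mu\sim C(\mu)K^{-4},\qquad C(\mu)=\kappa\Big(\int\nu^{1/5}\Big)^5 .$$

*The infimum is asymptotically attained by thresholds with limiting density proportional to $\nu^{1/5}$.*

*(b) Let $G$ be the geometric mean of the numbers $\pi_mC(\mu_m)$. Under the budget $\sum_m\log_2K_m\le B$, as $B\to\infty$,*

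$$\inf\mathcal R\sim MG\,2^{-4B/M}.$$

*This is asymptotically attained by the thresholds in (a), with $K_m=\lfloor2^{l_m}\rfloor$ and*

$$l_m=\frac BM+\frac14\log_2\frac{\pi_mC(\mu_m)}{G}.$$

*Proof:* See Appendix F.

*Remark 4.1: Twelve decibels per bit:* Each additional bit divides the loss by 16, compared with 4 in independent noise. For a constant signal, $C=4\pi^25^{5/2}\kappa\approx0.893$. The thresholds then follow a Gaussian density with five times the drift variance. A sensor earns one extra bit for each factor of 16 in $(1-\rho_m)^2/(\gamma_m\sigma_m^2)$.

*Remark 4.2: Scope:* The slow-drift limit is taken before the high-resolution limit. The design is local, since it depends on the signal. Part (a) also permits averaging over a prior on the signal level.

## V. Conclusion

We have found the true asymptotic CRB of a quantized sensor with slow stationary drift, for every finite quantizer and white noise level. We have also treated random-walk drift and solved the high-resolution bit allocation problem when white noise is negligible.

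We have not obtained a closed form for fixed $\rho<1$, or convergence rates. Rates would be useful, because the visible radius depends only logarithmically on $1-\rho$. The joint limit of slow drift and fine quantization also remains open.

## Appendix A: Proof of Lemma 1

Write $(t_-,t_+)$ for the excursion interval containing $t$. By stationarity and Campbell's formula, on $\{X_0\in I\}$ the excursion containing time zero and its age $r$ have joint law

$$n_I(d\omega)\,\mathbf 1\{0<r<\ell\}\,dr . \tag{9}$$

Given $X_0=y$, the future and the reversed past are independent copies of the diffusion started at $y$.

*Part (a).* It follows that, for end values $i,j$, the duration has $n_I$-density $p_{ij}(\ell)=\ell^{-1}\int_Iq_{ij}\,dy$. The corresponding density of $A\,dn_I$ is $m_{ij}(\ell)=\int_Iy\,q_{ij}\,dy$. Hence

$$\int\bar A^2dn_I=\sum_{i,j}\int m_{ij}^2/p_{ij}\,d\ell .$$

Also by (9),

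$$\tfrac12\int A^2dn_I=\int_Iy\phi(y)F(y)\,dy,\qquad F(y)=\mathbb E_y\int_0^{0_+}X_t\,dt=y-\mathbb E_yX_{0_+}.$$

The function $F$ vanishes on $\partial I$. Its derivative is $1-|I|/(\phi\int_I\phi^{-1})$ on a bounded interval and $1$ on a half-line. Integration by parts, using $y\phi=-\phi'$, proves (6).

*Part (b).* Formula (6) gives $\mathcal L(I)\le\Phi(I)$. The least Dirichlet eigenvalue of $-\partial_y^2+y\partial_y$ on $I$ is at least $\pi^2/|I|^2-1/2$. This is because the operator is conjugate to $-\partial_y^2+Q$, with $Q(y)=y^2/4-1/2$.

For $I=(u,u+\Delta)$ with $\Delta\le1$, the Green operator $\mathsf G$ on $L^2(I,\phi)$ therefore has norm at most $\Delta^2$. Thus

$$\mathcal L(I)\le\tfrac12\int(A-u\ell)^2dn_I=\langle y-u,\mathsf G(y-u)\rangle\le\Delta^4\Phi(I).$$

Let $n^0$ be the excursion measure on $(0,1)$ of Brownian motion with generator $\partial_y^2$, normalized by (9) with Lebesgue initial measure. Apply Girsanov's formula to the forward and backward pieces, and rescale space by $\Delta$ and time by $\Delta^2$. This gives

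$$\mathcal L(I)=\frac{\Delta^5}2\int\min_{z\in\mathbb R}\ \mathbb E^0\big[(A-z)^2w_I\mid\ell,\text{ends}\big]\,dn^0, \tag{10}$$

where

$$w_I=\sqrt{\phi(u+\Delta\omega(0))\,\phi(u+\Delta\omega(\ell))}\ \exp\Big(-\Delta^2\int_0^\ell Q(u+\Delta\omega(r))\,dr\Big).$$

For $I=(u,\infty)$ the same formula holds with $\Delta=1$ and excursions in $(0,\infty)$. Left half-lines follow by symmetry.

The minimum in (10) is positive, since the Brownian area is conditionally nondegenerate. It equals $\mathbb E^0[A^2w_I]-(\mathbb E^0[Aw_I])^2/\mathbb E^0[w_I]$, with all expectations conditional. This is continuous in $(u,\Delta)$ by dominated convergence, because $w_I\le e^{\Delta^2\ell/2}$. Fatou's lemma gives lower semicontinuity.

*Part (c).* Given $\varepsilon>0$, for bounded $u$ and small $\Delta$,

$$(1-\varepsilon)e^{-\varepsilon\ell}\le w_I/\phi(u)\le(1+\varepsilon)e^{\varepsilon\ell}.$$

Under $n^0$ we have $0\le A\le\ell$ and $\int\ell\,dn^0=1$, and the duration has an exponential tail. So (10) gives the asserted limit with $\kappa=\frac12\int(A-\bar A)^2dn^0$.

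To evaluate $\kappa$, replace $A$ by $\int(\omega-\frac12)$. Half its second moment is

$$\langle y-\tfrac12,(-\partial_y^2)^{-1}(y-\tfrac12)\rangle=1/720 .$$

Symmetry gives $m_{01}=m_{10}=0$, $m_{11}=-m_{00}$ and $p_{11}=p_{00}$. The exit density through zero has Laplace transform $F_k(y)=\sinh(k(1-y))/\sinh k$ at $k^2$. Hence $\ell p_{00}$ and $m_{00}$ have the respective transforms

$$\int_0^1F_k^2\,dy=\sum_{n\ge1}\frac{2n^2\pi^2}{(k^2+n^2\pi^2)^2},\qquad\int_0^1(y-\tfrac12)F_k^2\,dy=-\frac12\sum_{n\ge1}\frac1{k^2+n^2\pi^2}.$$

Therefore $p_{00}=2\pi^2\sum n^2e^{-n^2\pi^2\ell}$ and $m_{00}=-\frac12\sum e^{-n^2\pi^2\ell}$. Substitution in $\kappa=1/720-\int m_{00}^2/p_{00}\,d\ell$ completes the proof. ∎

## Appendix B: Observation of One Block

For a process on $[0,L]$ and a set $V$ of levels, define

$$\mathcal G(V)=\sigma\big(\mathbf 1\{X_t>y\}:0\le t\le L,\ y\in V\big).$$

**Lemma 2.** *Let $X$ be the stationary Ornstein–Uhlenbeck process or Brownian motion. Take a grid of spacing $h\to0$ filling $[0,L]$. Let $Y$ consist of the bits $\mathbf 1\{X_s+\sigma\zeta_s>\lambda_{j,s}\}$, for $s$ in the grid and $j<K$. Suppose $\lambda_{j,s}\to\lambda_j$ uniformly in $s$, where the limits may coincide. Suppose also that $\sigma^2h\to0$ and $\sigma\sqrt{2\ln(1/h)}\to a$. For every square-integrable function $U$ of $X$,*

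$$\limsup e(U\mid Y)\le e(U\mid\mathcal G(V_a)). \tag{11}$$

*If $a<\infty$, then for every $\delta>0$ and every $\sigma$-field $\mathcal F\subset\sigma(X)$,*

$$\liminf e(U\mid Y,\mathcal F)\ge e(U\mid\mathcal G(V_{a+\delta}),\mathcal F). \tag{12}$$

*Proof:* Functions of finitely many generating indicators are dense in $L^2(\mathcal G(V_a))$. For (11), it thus suffices to estimate each $\mathbf 1\{X_t>y\}$ consistently from $Y$. If $a=0$, the bit at the nearest grid point does so.

If $a>0$, it suffices to treat levels with $0<|y-\lambda_j|<a$ for some $j$, since they are dense in $V_a$. By symmetry take $y<\lambda_j$, and fix $r$ with $\lambda_j-y<r<a$. Then

$$(\sigma^2h)^{-1}e^{-r^2/(2\sigma^2)}\to\infty .$$

Along subsequences with $\sigma$ bounded below, this follows from $\sigma^2h\to0$. Along subsequences with $\sigma\to0$, it follows from $r<a$. We can therefore choose integers $m$ such that

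$$mh\to0,\qquad m\sigma^{-2}e^{-r^2/(2\sigma^2)}\to\infty . \tag{13}$$

Put $p(z)=\Phi((z-\lambda_j)/\sigma)$. Declare $X_t>y$ when more than $mp(y)$ of the $m$ bits nearest to $t$, for threshold $j$, equal one.

Condition on the path, and choose $\varepsilon>0$ such that $|X_t-y|>2\varepsilon$ and $\lambda_j-r\le y\pm\varepsilon\le\lambda_j$. By path continuity, eventually all $m$ success probabilities are at least $p(y+\varepsilon)$ if $X_t>y$, and at most $p(y-\varepsilon)$ otherwise. Binomial comparison and Chebyshev's inequality bound the error probability by

$$\frac1{m\big(\sqrt{p(y\pm\varepsilon)}-\sqrt{p(y)}\big)^2}.$$

On the negative half-line, $\Phi\le\sqrt{\pi/2}\,\phi$, so $(\sqrt\Phi)'$ is at least a constant times $\sqrt\phi$. The denominator is thus at least a constant times $m\varepsilon^2\sigma^{-2}e^{-r^2/(2\sigma^2)}$. It diverges by (13), which proves (11).

For (12), a union bound shows that $\Omega=\{\max_s\sigma|\zeta_s|\le a+\delta/2\}$ has probability tending to one. For small $h$ and each fixed $\zeta\in\Omega$, every level $\lambda_{j,s}-\sigma\zeta_s$ lies in $V_{a+\delta}$. Hence $Y$ is then $\mathcal G(V_{a+\delta})$-measurable. Since $\zeta$ is independent of $X$,

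$$e(U\mid Y,\mathcal F)\ge e(U\mid Y,\zeta,\mathcal F)\ge\mathbb P(\Omega)\,e(U\mid\mathcal G(V_{a+\delta}),\mathcal F).\qquad∎$$

**Lemma 3.** *Let $X$ be the stationary Ornstein–Uhlenbeck process, and let $V$ be a translate of some $V_a$. Let $\mathcal F_L$ be either $\mathcal G(V)$ or $\mathcal G(V)\vee\sigma(X_0,X_L)$. Then, summing over the components $I$ of $\mathbb R\setminus V$,*

$$\lim_{L\to\infty}\frac1L\,e\Big(\int_0^LX_t\,dt\ \Big|\ \mathcal F_L\Big)=2\sum_I\mathcal L(I).$$

*Proof:* Extend $X$ to the whole line. When $X_t$ is in a blind interval $I$, let $\mathcal H_t$ reveal $I$, the times $t_\pm$, and the path outside $(t_-,t_+)$. When $X_t\in V$, put $t_\pm=t$ and let $\mathcal H_t$ reveal the whole path. Set $R_t=X_t-\mathbb E[X_t\mid\mathcal H_t]$.

Apply the strong Markov property forward and backward from $t$. It shows that $\mathbb E[X_t\mid\mathcal H_t]$ depends only on $I$, the times $t_\pm$ and the end values. By (9), it is the $n_I$-conditional mean of $\omega(t-t_-)$ given the duration and the ends. In particular, the integral of $R$ over an excursion is $A-\bar A$.

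On $E_t=\{0<t_-,\ t_+<L\}$, these data are measurable with respect to $\mathcal G(V)$. Here we use that the diffusion almost surely crosses a level immediately after first hitting it, in either time direction. The event $E_t$ belongs to both $\mathcal F_L$ and $\mathcal H_t$, and on it $\mathcal F_L\subset\mathcal H_t$. Consequently,

$$X_t-\mathbb E[X_t\mid\mathcal F_L]=R_t\quad\text{on }E_t .$$

Exit times from the blind intervals have exponential tails under stationarity. So $\mathbb P(E_t^c)\le C(e^{-\alpha t}+e^{-\alpha(L-t)})$ for some $\alpha>0$. Both residuals have bounded fourth moments. Hölder's and Minkowski's inequalities then give

$$\Big\|\int_0^L\big(X_t-\mathbb E[X_t\mid\mathcal F_L]-R_t\big)\,dt\Big\|_2=O(1).$$

For $t>0$, the variable $R_t\mathbf 1\{t\ge0_+\}$ is $\mathcal H_0$-measurable. Hence $\mathbb E[R_0R_t]=\mathbb E[R_0R_t;\,t<0_+]$, which decays exponentially. Stationarity and (9) yield

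$$\frac1L\operatorname{Var}\int_0^LR_t\,dt\to2\int_0^\infty\mathbb E[R_0R_t;\,t<0_+]\,dt=\sum_I\int(A-\bar A)^2dn_I.\qquad∎$$

## Appendix C: Proof of Proposition 1

We use two standard properties of $X$. First, $\operatorname{Var}\int\psi X\le2\int\psi^2$. Second, square-integrable functions of $(X,\zeta)$ on time intervals a distance $D$ apart have correlation at most $e^{-D}$ in absolute value. The latter follows from the Markov property and the spectral gap.

### 1) The information when $c=0$

Here $N\xi_0\sim T/2$. Let $U=\int_0^Tg(t/T)X_t\,dt$. By (3), $\|S-U/2\|_2=O(1)$ and $\operatorname{Var}S=\frac T2\int_0^1g^2+o(T)$. In view of (4), it suffices to prove

$$\frac{e(U\mid Y)}T\to2\int_0^1g(t)^2\big(1-\eta(x(t))\big)\,dt . \tag{14}$$

*Upper bound.* Take blocks $[t_k,t_k+L]\subset[0,T]$, where $t_k=k(L+D)$. Let $Y_k$ be the outputs in block $k$, and put

$$U_k=g(t_k/T)\int_{t_k}^{t_k+L}X_t\,dt .$$

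The first property gives

$$\Big\|U-\sum_kU_k\Big\|_2^2\le\frac{CTD}{L+D}+o(T).$$

The second gives

$$\Big\|\sum_k\big(U_k-\mathbb E[U_k\mid Y_k]\big)\Big\|_2^2\le\coth(D/2)\sum_ke(U_k\mid Y_k).$$

For fixed $t\in[0,1)$, the block with index $\lfloor tT/(L+D)\rfloor$ satisfies Lemma 2, with limiting thresholds $\Lambda-x(t)$. Write the last sum as the integral of a bounded step function. Reverse Fatou and (11) give

$$\limsup\frac1T\sum_ke(U_k\mid Y_k)\le\frac1{L+D}\int_0^1g(t)^2\,e\Big(\int_0^LX\ \Big|\ \mathcal G(V_a-x(t))\Big)dt .$$

Let $L\to\infty$, using Lemma 3 and the bound $e(\int_0^LX\mid\cdot)\le2L$. Then let $D\to\infty$. This proves the upper bound in (14).

*Lower bound.* There is nothing to prove if $a=\infty$. Otherwise take adjacent blocks, so that $D=0$. Let $Y^+$ consist of $Y$, the values $X_{kL}$, and the path on the final incomplete block. Given $Y^+$, the blocks are independent. Thus

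$$e(U\mid Y)\ge e(U\mid Y^+)=\sum_ke(U_k\mid Y_k,X_{kL},X_{(k+1)L})+o(T).$$

Apply (12) and Fatou's lemma, and then Lemma 3 as $L\to\infty$. This gives the right side of (14), with the blind intervals of $V_{a+\delta}$ in place of those of $V_a$. As $\delta\downarrow0$, these intervals increase to those of $V_a$. Lemma 1(b) and Fatou's lemma complete the proof of (14).

The two bounds also show that

$$\lim_{L\to\infty}\limsup_N\frac{e(U\mid Y)-e(U\mid Y^+)}T=0 . \tag{15}$$

*Positivity.* If $a>0$, then $\eta(x)\ge\Phi(V_a-x)>0$. If $a=0$, one of the two shifted unbounded cells lies on one side of zero. For that cell $\bar A\ne0$, so $\mathcal L(I)<\Phi(I)$. Again $\eta(x)>0$.

### 2) Attainability when $c=0$

Let $Z=S/\sqrt T$, for a convergent sequence of directions $\mathbf u$. The likelihood ratio of $\mathbf b+\mathbf u/\sqrt T$ to $\mathbf b$ for the continuous record is $\exp(Z-\frac12\operatorname{Var}Z)$. Put $Z^+=\mathbb E[Z\mid Y^+]$ and $Z^Y=\mathbb E[Z\mid Y]$.

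For fixed $L$, equation (3) gives $Z-Z^+=\sum_kr_k$. Here $r_k$ is a function of block $k$, and the $r_k$ are independent and centered given $Y^+$. By Jensen's inequality, the variables $\sqrt T\,r_k$ have uniformly bounded exponential moments. Therefore $v_k=\mathbb E[e^{r_k}\mid Y^+]-1\ge0$ satisfies

$$\mathbb Ev_k=\tfrac12\mathbb Er_k^2+O(T^{-3/2}),\qquad\mathbb Ev_k^2=O(T^{-2}).$$

Each $v_k$ is a function of block $k$, so the correlation bound gives $\operatorname{Var}\sum_kv_k=O(T^{-1})$. Hence

$$\sum_k\ln(1+v_k)=\tfrac12(\operatorname{Var}Z-\operatorname{Var}Z^+)+o_P(1).$$

It follows that

$$\mathbb E\big[e^{Z-\operatorname{Var}Z/2}\mid Y^+\big]=\exp\big(Z^+-\tfrac12\operatorname{Var}Z^++o_P(1)\big).$$

By (15), we can let $L$ grow slowly enough that this expansion persists and $\|Z^+-Z^Y\|_2\to0$. Jensen's inequality bounds both $\mathbb E[e^Z\mid Y^+]$ and $e^{Z^Y}$ in $L^2$, which gives uniform integrability. Conditioning on $Y$ therefore yields

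$$\mathbb E\big[e^{Z-\operatorname{Var}Z/2}\mid Y\big]-\exp\big(Z^Y-\tfrac12\operatorname{Var}Z^Y\big)\to0\quad\text{in }L^1 .$$

The first term is the quantized likelihood ratio and has mean one. Applying this to every multiple of $\mathbf u$ shows that the moment generating function of $Z^Y$ converges to that of $\mathcal N(0,\frac12\mathbf u'\mathbf H_\eta\mathbf u)$. This proves local asymptotic normality.

For a preliminary estimator, put $\bar\sigma^2=1+\sigma^2$ and form

$$\frac{\bar\sigma}N\sum_n(n/N)^p\,\mathbf 1\{z_n>\lambda_1\},\qquad0\le p\le P .$$

Distinct indicators have covariance at most $\rho^{|n-n'|}/\bar\sigma^2$. These statistics thus have variance $O(\bar\sigma^2/N+1/T)=O(1/T)$. The Jacobian of their mean has entries

$$\frac1N\sum_n(n/N)^{p+q}\,\phi\big((\lambda_1-x_n)/\bar\sigma\big).$$

It is uniformly positive definite on the compact convex parameter set. Minimum-distance moment matching is therefore $\sqrt T$-consistent.

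We finish with Le Cam's theorem [18, Ch. 6]. It states that in a locally asymptotically normal family with nonsingular information, a rate-consistent estimator can be corrected to be asymptotically normal with the inverse information as covariance.

### 3) The information when $c>0$

Now $\sigma\to\infty$ and $\xi_0\sim(\sigma^2+2/h)^{-1}$. Let $i(y)$ be the Fisher information about $y$ in the quantized value of $y+w_n$. We have $\sigma^2i(y)\le1$. Moreover $\sigma^2i(y)\to2/\pi$ locally uniformly, because all thresholds divided by $\sigma$ tend to zero.

For an upper bound, fix $\alpha\in[0,1]$ and reveal the path $X_t+\alpha x(t/T)$. Given this path, the outputs are independent. The chain rule for Fisher information gives

$$\mathbf u'\mathbf J\mathbf u\le(1+o(1))\Big[\alpha^2\frac T2+(1-\alpha)^2\frac{2N}{\pi\sigma^2}\Big]\int_0^1g^2,$$

uniformly in $\alpha$. The minimum of the bracket is $N/(2/h+\pi\sigma^2/2)$.

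For a lower bound, use the statistic $\sum_ng(n/N)\mathbf 1\{z_n>\lambda_1\}$. The derivative of its mean in the direction $\mathbf u$ is asymptotic to $N\int g^2/(\sigma\sqrt{2\pi})$. Each indicator has variance $\frac14+o(1)$. Distinct indicators have covariance $(1+o(1))\rho^{|n-n'|}/(2\pi\sigma^2)$, uniformly in $n,n'$. The variance of the statistic is therefore asymptotic to

$$N\Big(\frac14+\frac1{\pi\sigma^2h}\Big)\int_0^1g^2 .$$

The Cramér–Rao inequality gives the matching lower bound, and (7) follows.

For unquantized data and any $c$, use the same two arguments with $i=\sigma^{-2}$ and the statistic $\sum_ng(n/N)z_n$. They give $\eta\equiv1$. ∎

## Appendix D: Proof of Proposition 2

By symmetry and (6), $\eta=\int\bar A^2dn_{(0,\infty)}$. Starting from $y>0$, write $X_t=e^{-t}(y+W_{e^{2t}-1})$. The density of the hitting time of zero is then

$$f(t\mid y)=\frac{2ye^{2t}}{\sqrt{2\pi}\,(e^{2t}-1)^{3/2}}\exp\Big(-\frac{y^2}{2(e^{2t}-1)}\Big).$$

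The product $\phi(y)f(r\mid y)f(\ell-r\mid y)$ is proportional to $y^2e^{-y^2/(2v)}$, where

$$v=\frac{2\sinh r\,\sinh(\ell-r)}{\sinh\ell}.$$

Its integral over $y>0$ is $p(\ell)=\pi^{-1}e^{2\ell}(e^{2\ell}-1)^{-3/2}$, and its normalized mean is $\sqrt{8v/\pi}$. Hence $\bar A=\int_0^\ell\sqrt{8v/\pi}\,dr$.

Put $k=\tanh(\ell/2)$. The substitution $\sinh(r-\ell/2)=\sinh(\ell/2)\cos\theta$ gives

$$\int_0^\ell\sqrt{\sinh r\,\sinh(\ell-r)}\,dr=2\cosh(\ell/2)\big(\mathsf K(k)-\mathsf E(k)\big).$$

Consequently,

$$\bar A^2=\frac{32}{\pi k}(\mathsf K-\mathsf E)^2,\qquad p(\ell)\,d\ell=\frac{1+k}{4\pi k^{3/2}}\,dk .$$

Integrating their product proves the formula. ∎

## Appendix E: Proof of Proposition 3

Put $v=\gamma\sigma^2$ and $N'=N+\tau-1$, and realize the drift as $d_n=\sqrt{N'v}\,W_{(n+\tau-1)/N'}$. Work under the constant signal $\beta_0$. After rescaling, Lemma 2 applies with $L=1$, $h=1/N'$, noise level $(N'\gamma)^{-1/2}$, $a=0$, and all limiting thresholds equal to zero. Write $\mathcal G_\delta=\mathcal G([-\delta,\delta])$.

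*Convergence of conditional expectations.* Given $\mathcal G_\delta$, the pieces of $W$ outside $[-\delta,\delta]$ are independent Brownian excursions of the observed durations, shifted by $\delta$ and given the observed signs. A final incomplete piece is a meander. The same holds for $\delta=0$ [17, Ch. XII].

Fix finitely many positive times. Almost surely, as $\delta\downarrow0$, the excursion intervals containing them converge to those for $\delta=0$. Eventually they group the times in the same way and agree on which interval is incomplete. So $\mathbb E[U\mid\mathcal G_\delta]\to\mathbb E[U\mid\mathcal G_0]$ for bounded continuous functions $U$ of $W$ at those times. By density, this holds in $L^2$ for every square-integrable $U$.

Lemma 2 now gives $e(U\mid Y)\to e(U\mid\mathcal G_0)$. Apply this separately to $\mathbb E[U\mid\mathcal G_0]$ and to $U-\mathbb E[U\mid\mathcal G_0]$. We obtain

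$$\mathbb E[U\mid Y]\to\mathbb E[U\mid\mathcal G_0]\quad\text{in }L^2 . \tag{16}$$

*Convergence of the FIM.* For the record $(x_n+d_n)_{n\le N}$, the score of $b_p$ at zero is

$$S_{p,N}=\frac{N^{1/2-p}}{\sqrt v}\Big[\frac{d_1}\tau+\sum_{n=2}^N\big(n^p-(n-1)^p\big)(d_n-d_{n-1})\Big].$$

It converges in $L^2$ to $\int_0^1pt^{p-1}dW_t$. Thus the Gaussian likelihood ratio $\mathcal Z_N(\mathbf b)$ and its directional derivative $\dot{\mathcal Z}_N$ converge in $L^2$ to their Brownian counterparts.

The quantized information is the mean of $(\mathbb E[\dot{\mathcal Z}_N\mid Y])^2/\mathbb E[\mathcal Z_N\mid Y]$. This ratio converges in probability by (16). It is dominated by the uniformly integrable family $\mathbb E[\dot{\mathcal Z}_N^2/\mathcal Z_N\mid Y]$. The first assertion follows.

*The formula at zero.* Here $\Gamma(f)=\mathbb E(\mathbb E[\int f\,dW\mid\mathcal G_0])^2$. A Brownian excursion of unit length has mean $\sqrt{8y(1-y)/\pi}$ at time $y$. Average the scaled version of this mean over lengths $\ell>1$, with density $\frac12\ell^{-3/2}$. The result is the mean of the unit meander,

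$$\sqrt{2/\pi}\int_0^y\sqrt{(1-r)/r}\,dr .$$

By integration by parts, a complete excursion on $(s,s+\ell)$ contributes

$$\pm\sqrt{2\pi\ell}\;\mathbb E[(1-2\Theta)f(s+\ell\Theta)]$$

to the conditional score. The final piece, on $(s,1)$, contributes

$$\pm\sqrt{2\pi(1-s)}\;\mathbb E[(1-\Theta)f(s+(1-s)\Theta)].$$

Given the zero set, the signs are independent and symmetric. Complete excursions have intensity $(2\pi)^{-1}s^{-1/2}\ell^{-3/2}\,ds\,d\ell$, and the last zero has the arcsine law. Summing the squared contributions gives (8).

If $\Gamma(f)=0$, the first integrand vanishes identically. Its inner expectation is $-\ell f'(s)/4+O(\ell^2)$, so $f$ is constant. The second integral then forces $f=0$.

*The intercept.* The score of $\beta_0$ for the record $(x_n+d_n)$ is $S_0=d_1/(\tau v)$. Its conditional means given the first $m$ outputs form an $L^2$-bounded martingale. Their variances are bounded below by the positive information in the first output.

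For fixed $m$, such a conditional mean is independent of all later drift increments. Its covariance with $S_{p,N}$ therefore tends to zero. Martingale convergence now gives

$$\mathbb E\big[\mathbb E[S_0\mid Y]\,S_{p,N}\big]\to0 .$$

So the limiting FIM separates into the intercept block and the block (8). ∎

## Appendix F: Proof of Proposition 4

Write $\bar{\mathcal L}(I)=\int\mathcal L(I-x)\,\mu(dx)$. Lemma 1 gives

$$\bar{\mathcal L}(I)\le\min(1,|I|^4)\int_I\nu,\qquad\bar{\mathcal L}(I)\sim\kappa\,\nu(y)|I|^5 . \tag{17}$$

The second relation holds as $|I|\to0$, uniformly for $y\in I$ in a compact set.

*Lower bound in (a).* By Lemma 3, adding thresholds cannot increase the loss. Fix $R$ and $\delta$. Add a number of thresholds independent of $K$, including $\pm R$, so that all cells in $[-R,R]$ have width at most $\delta$. Choose a point $y_I$ in each such cell. Hölder's inequality gives

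$$\sum_I\nu(y_I)|I|^5\ge\frac{\big(\sum_I\nu(y_I)^{1/5}|I|\big)^5}{(K+O(1))^4}.$$

Use (17), and let $K\to\infty$, then $\delta\to0$, then $R\to\infty$.

*Upper bound in (a).* Fix $R\ge1$ and $\varepsilon\in(0,1)$, and put $K'=\lfloor\varepsilon K/2\rfloor$. Divide $[-R,R]$ into $K-2K'$ cells with equal integrals of $\nu^{1/5}$. By (17), their total loss is asymptotic to

$$\kappa\Big(\int_{-R}^R\nu^{1/5}\Big)^5(K-2K')^{-4}.$$

Place the remaining thresholds at $\pm(R-1+K'/j)$, for $1\le j<K'$. Every outer cell satisfies $\min(1,|I|)\le2y^2/K'$ for all $y\in I$. The outer cells therefore lose at most

$$16K'^{-4}\int_{|y|>R}y^8\nu(y)\,dy .$$

Multiply by $K^4$, and let $K\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. A diagonal choice gives the asserted design.

*Part (b).* Put $\mathbf D=\mathbf H-\mathbf H_{\rm net}\succeq0$. Then

$$\mathbf H_{\rm net}^{-1}-\mathbf H^{-1}\succeq\mathbf H^{-1}\mathbf D\mathbf H^{-1}.$$

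The reverse inequality holds with a factor $1+O(\|\mathbf D\|)$ as $\mathbf D\to0$. Taking traces against $\mathbf Q$ gives

$$\mathcal R\ge\sum_m\pi_m\int(1-\eta_m)\,d\mu_m,$$

where $\eta_m$ is expressed in the units of sensor $m$. The two sides are asymptotically equal when $\mathbf D\to0$, as happens for the designs above.

If some $K_m$ stays bounded, part (a) and monotonicity in $K$ keep the right side bounded away from zero. Otherwise it is at least $(1+o(1))\sum_m\pi_mC(\mu_m)K_m^{-4}$. By the inequality of arithmetic and geometric means, this sum is at least $MG\,2^{-4B/M}$. The stated allocation makes its terms asymptotically equal and attains the bound. ∎

## References

[1] S. Kar, P. K. Varshney and M. Palaniswami, "Cramér–Rao bounds for polynomial signal estimation using sensors with AR(1) drift," *IEEE Trans. Signal Process.*, vol. 60, 2012. arXiv:1205.6903.

[2] H. C. Papadopoulos, G. W. Wornell and A. V. Oppenheim, "Sequential signal encoding from noisy measurements using quantizers with dynamic bias control," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

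[3] A. Ribeiro and G. B. Giannakis, "Bandwidth-constrained distributed estimation for wireless sensor networks, Part I: Gaussian case," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[4] P. Stoica, X. Shang and Y. Cheng, "The Cramér–Rao bound for signal parameter estimation from quantized data," arXiv:2209.13182.

[5] B. Kedem, *Binary Time Series*. Marcel Dekker, 1980.

[6] M. Stein, A. Mezghani and J. A. Nossek, "A lower bound for the Fisher information measure," arXiv:1306.2607.

[7] N. E. Rosenthal and J. Tabrikian, "MCRB for parameter estimation from one-bit quantized and oversampled measurements," arXiv:2503.22860.

[8] Y. Shi, Y. Wang, K. H. Johansson and C. R. Rojas, "Universal quantizer design for identification of systems with memory," arXiv:2611.20836.

[9] M. Stein, A. Kürzl, A. Mezghani and J. A. Nossek, "Asymptotic parameter tracking performance with measurement data of 1-bit resolution," arXiv:1412.3964.

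[10] X. Liu, J. Ke, M. Shao and Y. Zhao, "Asymptotically efficient recursive identification under one-bit communications achieving original CRLB," arXiv:2603.11964.

[11] R. Cabral Farias and J.-M. Brossier, "Optimal scalar quantization for parameter estimation," arXiv:1310.6945.

[12] J. Villard and P. Bianchi, "High-rate vector quantization for the Neyman–Pearson detection of correlated processes," arXiv:1004.5529.

[13] J. Azéma, "Sur les fermés aléatoires," *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, pp. 397–495, 1985.

[14] A. D. Sezer, "Filtration shrinkage by level-crossings of a diffusion," *Ann. Probab.*, vol. 35, pp. 739–757, 2007.

[15] D. Florens-Zmirou, "Statistics on crossings of discretized diffusions and local time," *Stochastic Process. Appl.*, vol. 39, 1991.

[16] S. M. Iacus, M. Uchida and N. Yoshida, "Parametric estimation for partially hidden diffusion processes sampled at discrete times," *Stochastic Process. Appl.*, vol. 119, 2009.

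[17] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[18] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, 2000.
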